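# Robust Geometric Programming with Sublogarithmic Conservatism under Box and Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a semidefinite approximation of robust geometric programs (GPs) with a guarantee on its conservatism. Suppose the uncertainty set is a box or an ellipsoid and each constraint has at most $k$ terms. Every design that the approximation accepts is robustly feasible. It accepts every design that is feasible, with margin $\epsilon$, when the uncertainty set is enlarged by a factor $\vartheta=O(\log k/\log\log k)$. Its size is polynomial in the problem size and $1/\epsilon$. The factor $\vartheta$ depends neither on the dimension nor on the magnitude of the uncertainty, and $\vartheta=5$ suffices for up to a million terms. The usual reduction to two-term constraints can require $\vartheta>k/4$.

For boxes we prove two matching lower bounds. If the uncertainty changes each term by a factor of at most $V$, the approximation achieves $\vartheta=O(\sqrt V/\log V)$ for large $V$. For every $V>1$, no polynomial-time method improves on our bound by a factor of $1.85$, unless $\mathrm P=\mathrm{NP}$. With $V$ unrestricted, sum-of-squares certific# of degree up to $k^{1/4}$ cannot improve the order $\log k/\log\log k$.

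Ellipsoids are easier. For them we give polynomial-time separation algorithms, in real arithmetic, with $\vartheta=1+\delta$ for fixed $V$ and $\delta$, and, using randomization, with $\vartheta=O((\log k/\log\log k)^{1/4})$ in general.

**Key words:** Robust geometric programming, safe approximation, semidefinite programming, piecewise-linear approximation, hardness of approximation.

## 1 Introduction

### 1.1 Robust geometric programming

Let $\mathbf{lse}(z)=\log\sum_i e^{z_i}$. A *robust geometric program* (RGP) in the design variable $y$ is

$$
\begin{array}{ll}
\text{minimize} & c^Ty\\
\text{subject to} & \sup_{u\in\mathcal U}\mathbf{lse}\big(\tilde A_l(u)y+\tilde b_l(u)\big)\le 0,\quad l=1,\dots,m,\\
& Gy+h=0,
\end{array}\tag{1}
$$

where $\tilde A_l$ and $\tilde b_l$ are affine in the uncertain parameter $u\in\mathcal U\subseteq\mathbf R^L$. We take $\mathcal U$ to be symmetric about the origin. The main examples are the *box* $[-1,1]^L$ and the *ellipsoid*, which we normalize to the Euclidean unit ball.

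Each inequality in (1) can be written as

$$
F(u)=\sum_{i=1}^k e^{z_i(u)}\le 1\quad\text{for all }u\in\mathcal U,\qquad z_i(u)=b_i+a_i^Tu,\tag{2}
$$

with data $(a,b)$ affine in $y$. We say that (2) holds *with margin $\epsilon$ on $\vartheta\mathcal U$* if $F\le 1-\epsilon$ on $\vartheta\mathcal U$.

The *variation ratio* of (2) is $\max_i\max_{u\in\mathcal U}e^{a_i^Tu}$, the largest factor by which the uncertainty can change a term. When only the coefficients of the posynomials are uncertain, it does not depend on $y$.

### 1.2 Safe approximation and tightness

Hsiung, Kim, and Boyd [HKB08] introduced (1) and asked whether it has a tractable reformulation. Their method splits (2) into a chain of two-term constraints, and replaces each of these by a piecewise-linear (PWL) bound. The second step can be made arbitrarily accurate, but the first comes with no error bound.

Chassein and Goerigk [CG14] showed that the exact problem is co-NP-hard under polyhedral uncertainty. Further conservative approximations appear in [SBH18, RHB+18, BHPZ23], and exact reformulations for other uncertainty models in [CS13].

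The standard measure of conservatism is due to Ben-Tal and Nemirovski [BN02, BEN09]. A set $\mathcal S$ of data is a *safe approximation* of (2) with *tightness* $\vartheta$ and *tolerance* $\epsilon$ if

$$
\sup_{u\in\vartheta\mathcal U}F(u)\le 1-\epsilon
\quad\Longrightarrow\quad (a,b)\in\mathcal S
\quad\Longrightarrow\quad \sup_{u\in\mathcal U}F(u)\le 1.\tag{3}
$$

Tightness bounds are central results for robust quadratic and semidefinite programming [BNR02, BN02]. We know of no comparable bound for (2), and of no hardness result for its tightness.

### 1.3 Brief overview and outline

In §2 we bound each term of (2) by a quadratic function of $u$, whose coefficients are optimization variables. This gives a semidefinite program (SDP). Quadratic bounds have been used before for robust sums of maxima [GH13]; the new result is the tightness bound.

In §3 we give lower bounds for boxes, using a theorem of Chan [Cha16] and a construction of Grigoriev, Schoenebeck, and Tulsiani [Gri01, Sch08, Tul09]. In §4 we show that ellipsoids allow smaller factors. Table 1 summarizes the results. Examples are in §5, conclusions in §6, and proofs in the appendices.

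| | variation ratio at most $V$ | no restriction |
|---|---|---|
| box, achieved by the SDP | $O(\sqrt V/\log V)$ | $O(\log k/\log\log k)$ |
| box, lower bound | $\Omega(\sqrt V/\log V)$, unless $\mathrm P=\mathrm{NP}$ | $\Omega(\log k/\log\log k)$, for sums of squares |
| ellipsoid, achieved by separation | $1+\delta$, for fixed $V,\delta$ | $O((\log k/\log\log k)^{1/4})$, randomized |

Table 1: Tightness factors, for large $V$ and $k$.

## 2 Solving robust GPs via quadratic bounds

### 2.1 Definitions

In this section

$$
\mathcal U=\{u\mid u^TQ_ju\le 1,\ j=1,\dots,J\},\qquad Q_j\succeq0,\quad \textstyle\sum_jQ_j\succ0.
$$

This class includes boxes, ellipsoids, and bounded symmetric polyhedra.

For a polynomial $q$ of degree at most two, we write $q\succeq_{\mathcal U}0$ if there is $\mu\in\mathbf R^J_+$ such that

$$
q(u)\ge\sum_j\mu_j(1-u^TQ_ju)\quad\text{for all }u\in\mathbf R^L.
$$

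This is a linear matrix inequality (LMI) of order $L+1$ in $\mu$ and the coefficients of $q$. It implies $q\ge0$ on $\mathcal U$, and it is preserved by nonnegative linear combinations. We use two known facts.

**(F1)** If $q$ is convex and nonnegative on $\mathcal U$, then $q\succeq_{\mathcal U}0$. This is Lagrange duality, with $u=0$ as a Slater point.

**(F2)** There is a number $\kappa$, depending only on $\mathcal U$, with the following property. If $\Gamma\succeq0$ and $u^T\Gamma u\le\gamma$ on $\mathcal U$, then $\kappa\gamma-u^T\Gamma u\succeq_{\mathcal U}0$. We can take $\kappa=1$ for an ellipsoid, $\kappa=\pi/2$ for a box [Nes98], and $\kappa=2\log(2J^2)$ in general [NRT99].

We also define

$$
\phi(x)=e^x-1-x,\qquad \psi(x)=\frac{\phi(x)}{x^2}=\int_0^1(1-\tau)e^{\tau x}\,d\tau .
$$

The function $\psi$ is positive and increasing, with $\psi(0)=1/2$.

### 2.2 Semidefinite approximation

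Fix $\epsilon\in(0,1)$ and let $N=\lceil2\sqrt{k/\epsilon}\,\rceil$. Let $\ell_0=0$, and for $j=1,\dots,N$ let

$$
\ell_j(z)=\lambda_j(1+z-\log\lambda_j),\qquad \lambda_j=(j/N)^2,
$$

be the tangent to $e^z$ with slope $\lambda_j$. We replace (2) by

$$
\begin{aligned}
v_i(u)-\ell_j(b_i+a_i^Tu)&\succeq_{\mathcal U}0,\qquad i=1,\dots,k,\quad j=0,\dots,N,\\
1-\epsilon-\sum_{i=1}^kv_i(u)&\succeq_{\mathcal U}0,
\end{aligned}\tag{4}
$$

where $v_1,\dots,v_k$ are polynomials of degree at most two with variable coefficients.

The system (4) consists of $k(N+1)+1$ LMIs. They are jointly affine in $(a,b)$, the multipliers, and the coefficients of the $v_i$. Applying (4) to each inequality therefore turns (1) into an SDP, even when the exponents of the posynomials are uncertain.

### 2.3 Tightness

**Theorem 1.** *If (4) is feasible, then (2) holds. Conversely, (4) is feasible whenever (2) holds with margin $\epsilon$ on $\vartheta\mathcal U$, for either of the following values of $\vartheta$.*

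*(a) For arbitrary data and any $r\ge1$,*

$$
\vartheta=\max\left\{4,\ 2\sqrt{\kappa\psi(r)},\ 1+\frac{\log(12k)}{r}\right\}.
$$

*(b) For data with variation ratio at most $V$,*

$$
\vartheta=\frac{1+\sqrt{1+8\kappa\psi(\log V)}}{2}.
$$

The proof is in Appendix A. Terms that vary moderately are controlled together by one quadratic form. A term that varies a lot must have a tiny nominal value, since the constraint survives on $\vartheta\mathcal U$. Such terms can be bounded one at a time.

Let $p^\star(\vartheta,\epsilon)$ be the optimal value of (1) when each constraint must hold with margin $\epsilon$ on $\vartheta\mathcal U$. Let $p^{\rm sdp}$ be the optimal value of the SDP.

**Corollary 1.** *Suppose every constraint of (1) has at most $k$ terms. Every design feasible for the SDP is feasible for (1), and*

$$
p^\star(1,0)\le p^{\rm sdp}\le p^\star(\vartheta,\epsilon).
$$

*Here $\vartheta=O(\log k/\log\log k)$ for boxes and ellipsoids of any dimension, and also whenever $J\le k^{O(1)}$. For any $J$, we can take $\vartheta=O(\log k+\sqrt{\log J})$.*

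These bounds follow from Theorem 1(a), with $r=\max\{1,\frac12\log\log k\}$ and $r=1$ respectively.

## 3 Lower bounds for box uncertainty

In this section $\mathcal U=[-1,1]^L$. Both bounds apply already to checking one design against one constraint, with only the coefficients uncertain.

### 3.1 Polynomial-time methods

**Theorem 2.** *Fix $V>1$ and $1\le\vartheta<\sqrt{2\psi(\log V)}$. There is $\epsilon>0$ such that, for constraints (2) with variation ratio at most $V$, it is NP-hard to distinguish those that are violated on $\mathcal U$ from those that hold with margin $\epsilon$ on $\vartheta\mathcal U$.*

The proof is in Appendix B.2.

Let $\vartheta^\star(V)$ be the infimum of the tightness factors attainable in polynomial time, at every fixed tolerance, for data with variation ratio at most $V$. If $\mathrm P\ne\mathrm{NP}$, Theorems 1 and 2 give

$$
\sqrt{2\psi(\log V)}\ \le\ \vartheta^\star(V)\ \le\ \frac{1+\sqrt{1+4\pi\psi(\log V)}}{2}.\tag{5}
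$$

The ratio of the two sides is below $1.85$ for every $V>1$, and decreases to $\sqrt{\pi/2}$. Both sides grow like $\sqrt V/\log V$. In particular, no constant tightness is attainable for boxes when $V$ is unrestricted.

### 3.2 Sum-of-squares methods

One might hope to improve (4) with polynomials of higher degree. Say that a function has a *degree-$d$ certificate* if it agrees on $\{\pm1\}^L$ with a sum of squares of polynomials of degree at most $d$.

A *degree-$d$ proof* of (2) consists of polynomials $v_i$ and univariate functions $p_{ij}$ such that

- $\max_jp_{ij}(z_i(u))\ge e^{z_i(u)}$ for all $i$ and all $u\in\{\pm1\}^L$;
- the functions $v_i-p_{ij}(z_i)$ and $1-\sum_iv_i$ all have degree-$d$ certificates.

The choice $p_{ij}=\exp$ is allowed. A solution of (4) gives a degree-one proof, after $\epsilon/k$ is added to each $v_i$ and each $\ell_j$.

**Theorem 3.** *There is a constant $c_0>0$ such that, for all sufficiently large $L$, some constraint (2) with $k=L^{10/9+o(1)}$ terms has both of the following properties.*

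*(a) It holds with margin $1/4$ on $\vartheta\mathcal U$, where $\vartheta=c_0\log k/\log\log k$.*

*(b) It has no degree-$d$ proof for any $d\le k^{1/4}$.*

The proof is in Appendix B.3. For $\epsilon\le1/4$, the worst-case tightness of (4) on boxes is therefore of order exactly $\log k/\log\log k$. Raising the degree as far as $k^{1/4}$ gains at most a constant factor.

## 4 Separation algorithms for ellipsoidal uncertainty

In this section $\mathcal U$ is the Euclidean unit ball. A *$\vartheta$-separation algorithm* takes data for which (2) is violated on $\mathcal U$, and returns $u\in\vartheta\mathcal U$ with $F(u)>1$. We count real arithmetic operations, and treat elementary functions and symmetric eigenvalue problems as exactly computable.

**Theorem 4.** *(a) For $\delta\in(0,1]$ and data with variation ratio at most $V$, there is a deterministic $(1+\delta)$-separation algorithm with running time*

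$$
(2k+4)^{O((1+\log V)^2/\delta^4)}\,\mathrm{poly}(L).
$$

*(b) For arbitrary data, there is a randomized $\vartheta$-separation algorithm with $\vartheta=O((\log k/\log\log k)^{1/4})$. It runs in time $\mathrm{poly}(k,L)$ and succeeds with probability at least $1/2$.*

The proof is in Appendix C. Part (a) uses a perceptron-type iteration, and part (b) uses Maurey's sampling argument. Related methods appear in work on operator norms [BH15]. We also recall the use of data vectors as test directions from work of Hopkins and Tiegel on $2\to q$ norms.

To use such an algorithm for (1), we run it on each constraint at a trial design $y$. If it finds nothing, then $y$ is robustly feasible; in case (b) this holds with high probability after repetition. Otherwise it returns a scenario whose convex constraint cuts off $y$, but cuts off no design that is feasible for $\vartheta\mathcal U$.

Under the usual boundedness and interior assumptions, the ellipsoid method [GLS88] then finds a robustly feasible design with objective at most $p^\star(\vartheta,0)$ plus any prescribed accuracy. The constants in Theorem 4 are large, so (4) is the more practical method.

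## 5 Examples

### 5.1 Values of the tightness bounds

For boxes and ellipsoids, Theorem 1(a) with $r=3.6$ gives $\vartheta=4$ for all $k\le4000$. With $r=4.2$ it gives $\vartheta<5$ for all $k\le10^6$. Table 2 evaluates (5).

| $V$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| NP-hard below | 1.13 | 1.58 | 2.98 | 6.44 |
| achieved by (4) | 2.01 | 2.56 | 4.28 | 8.60 |

Table 2: Bounds on the best tightness for box uncertainty.

### 5.2 Comparison with simpler approximations

Let $\mathcal U$ be the unit ball, let $k=2L\ge4$, and let

$$
F(u)=\frac1{k+2}\sum_{j=1}^L\left(e^{\rho u_j}+e^{-\rho u_j}\right).
$$

Since $\cosh\sqrt x$ is convex, the maximum of $F$ on $\rho^{-1}\mathcal U$ is $(k-2+2\cosh1)/(k+2)$. So (2) holds on $\rho^{-1}\mathcal U$ with margin $1/(2k)$. Take a tolerance $\epsilon\le1/(2k)$.

The two-term reduction of [HKB08] takes the worst case of $k-2$ terms separately. It therefore requires $(k-2)e^\rho+2\le k+2$, which fails at $\rho=4/k$. Its tightness exceeds $k/4$, however accurate its PWL step is.

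If each term is instead bounded on $\mathcal U$ by an affine function $v_i$, then $v_i(0)\ge\cosh\rho/(k+2)$. At $\rho=2/\sqrt k$ these values sum to more than one. Affine bounds thus have tightness above $\sqrt k/2$.

## 6 Conclusions

Moving from constant or affine bounds to quadratic ones reduces the conservatism of a robust GP from a power of $k$ to $O(\log k/\log\log k)$. For boxes, the resulting SDP is within a constant factor of optimal in the two senses of §3.

Two questions remain open. Our lower bound in terms of $k$ applies to sum-of-squares proofs; against all polynomial-time algorithms, we have only shown that the factor is unbounded in $k$. For ellipsoids with unrestricted variation, we do not know whether constant tightness is attainable in polynomial time.

## A Proof of Theorem 1

### A.1 Safety

**Lemma 1.** *For $z\le0$ we have $e^z\le\max_j\ell_j(z)+4/N^2$.*

*Proof.* Let $\mu=e^z$. If $\mu<1/N^2$, use $\ell_0$. Otherwise let $\lambda=\lambda_j$ be the largest slope not exceeding $\mu$. Since $\log x\le x-1$,

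$$
\mu-\ell_j(z)=\mu-\lambda+\lambda\log(\lambda/\mu)\le\frac{(\mu-\lambda)^2}{\mu}\le4(\sqrt\mu-\sqrt\lambda)^2\le\frac4{N^2}.\qquad\square
$$

Suppose (4) holds, and let $u\in\mathcal U$. The constraints with $j=0$ give $v_i(u)\ge0$, so the last constraint gives $v_i(u)\le1$. The constraints with $j=N$ give $1+z_i(u)\le v_i(u)$, so $z_i(u)\le0$.

By Lemma 1, $e^{z_i(u)}\le v_i(u)+\epsilon/k$. Summing over $i$ gives $F(u)\le1$.

### A.2 Tightness

Suppose $F\le1-\epsilon$ on $\vartheta\mathcal U$. Define

$$
w_i=e^{b_i},\qquad s=1-\epsilon-\sum_iw_i\ge0,\qquad g=\sum_iw_ia_i,\qquad R_i=\max_{u\in\mathcal U}a_i^Tu.
$$

Let $u\in\mathcal U$. Convexity of $F$, and averaging $F(\vartheta u)$ with $F(-\vartheta u)$, give respectively

$$
g^Tu\le s/\vartheta,\qquad \sum_iw_i\big(\cosh(\vartheta a_i^Tu)-1\big)\le s.\tag{6}
$$

Since $\cosh x-1\ge x^2/2\ge0$, the second inequality implies

$$
\sum_iw_i(a_i^Tu)^2\le2s/\vartheta^2,\qquad w_i\big(\cosh(\vartheta R_i)-1\big)\le s.\tag{7}
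$$

In case (b), put $r=\log V$. Call term $i$ *light* if $R_i\le r$, and *heavy* otherwise. Define

$$
v_i(u)=\begin{cases}w_i\big(1+a_i^Tu+\psi(r)(a_i^Tu)^2\big), & i\text{ light},\\ w_i\big(1+a_i^Tu+e^{R_i}\big), & i\text{ heavy}.\end{cases}
$$

We have $\phi(x)\le\psi(r)x^2$ for $x\le r$, and $\phi(x)\le e^{|x|}$ for all $x$. Hence $v_i\ge e^{z_i}\ge\ell_j(z_i)$ on $\mathcal U$. Each $v_i-\ell_j(z_i)$ is convex, so (F1) gives the first group of constraints in (4).

Let $\Gamma=\sum_{i\text{ light}}w_ia_ia_i^T$. Then

$$
1-\epsilon-\sum_iv_i(u)=\left(\frac s\vartheta-g^Tu\right)+\psi(r)\left(\frac{2\kappa s}{\vartheta^2}-u^T\Gamma u\right)+\Delta,
$$

where

$$
\Delta=s\left(1-\frac1\vartheta-\frac{2\kappa\psi(r)}{\vartheta^2}\right)-\sum_{i\text{ heavy}}w_ie^{R_i}.
$$

The first summand is $\succeq_{\mathcal U}0$ by (6) and (F1). The second is $\succeq_{\mathcal U}0$ by (7) and (F2). It remains to show that $\Delta\ge0$.

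In case (b) there are no heavy terms, and $\vartheta^2=\vartheta+2\kappa\psi(r)$. Thus $\Delta=0$.

In case (a) we use

$$
\cosh x-1\ge e^x/3\quad\text{for }x\ge2.\tag{8}
$$

For a heavy term, (7) and (8) give

$$
w_ie^{R_i}\le3se^{-(\vartheta-1)R_i}\le3se^{-(\vartheta-1)r}\le\frac s{4k}.
$$

Hence $\Delta\ge s(1-\frac14-\frac12)-\frac s4=0$. $\square$

## B Proofs for box uncertainty

### B.1 A family of constraints

Let $n=2^f\ge4$ and $t=n-1$. Index the coordinates of $\mathbf R^t$ by the nonzero $\alpha\in\mathbf F_2^f$. The Hadamard code is

$$
\mathcal C=\left\{\big((-1)^{\alpha\cdot\beta}\big)_\alpha\ \middle|\ \beta\in\mathbf F_2^f\right\}.
$$

Its $n$ words sum to zero, and distinct words have inner product $-1$.

A *clause* $e$ is a list of $t$ signed variables $\pm u_j$. We write $x_e(u)\in\mathbf R^t$ for the vector of their values. Given clauses with positive weights $\pi_e$ summing to one, and $\rho>0$, define

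$$
h_\rho(x)=\frac1n\sum_{\sigma\in\mathcal C}e^{\rho\,\sigma^Tx/t},\qquad H_\rho(u)=\sum_e\pi_eh_\rho(x_e(u)).
$$

Any positive multiple of $H_\rho$ has the form of $F$ in (2), with variation ratio at most $e^\rho$. By convexity,

$$
\max_{u\in\vartheta\mathcal U}H_\rho(u)=\max_{u\in\{\pm1\}^L}H_{\vartheta\rho}(u).\tag{9}
$$

**Lemma 2.** *On $\{\pm1\}^t$ we have $1\le h_\rho\le e^\rho$, and the average of $h_\rho$ is at most $e^{\rho^2/(2t)}$. On $\mathcal C$ we have $h_\rho\ge\max\{e^\rho/n,\ 1+\phi(\rho)/n\}$.*

*Proof.* The bound $h_\rho\ge1$ is Jensen's inequality, and $h_\rho\le e^\rho$ holds termwise. The average equals $\cosh(\rho/t)^t\le e^{\rho^2/(2t)}$. On $\mathcal C$,

$$
h_\rho=\frac{e^\rho+te^{-\rho/t}}n\ge\frac{e^\rho+t-\rho}n=1+\frac{\phi(\rho)}n.\qquad\square
$$

### B.2 Proof of Theorem 2

We use Chan's theorem [Cha16] for the predicate $\mathcal C$, in the strong form proved there, in which every nontrivial character has small bias in the soundness case. For fixed $n\ge4$ and $\delta>0$, it is NP-hard to distinguish the following cases for a weighted list of clauses.

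- **Yes:** For some $u\in\{\pm1\}^L$, the clauses with $x_e(u)\in\mathcal C$ have total weight at least $1-\delta$.
- **No:** For every $u\in\{\pm1\}^L$, the law of $x_e(u)$, with $e$ drawn from $\pi$, is within total variation distance $\delta$ of the uniform law on $\{\pm1\}^t$.

Let $\rho=\log V$. The assumption on $\vartheta$ says that $(\vartheta\rho)^2/2<\phi(\rho)$. As $n\to\infty$,

$$
e^{(\vartheta\rho)^2/(2t)}=1+\frac{(\vartheta\rho)^2}{2n}+O(n^{-2}).
$$

We can therefore fix $n$, then $\delta$, and then $\tau$, so that

$$
\tau_0:=e^{(\vartheta\rho)^2/(2t)}+\delta e^{\vartheta\rho}\ <\ \tau\ <\ 1+(1-\delta)\phi(\rho)/n.
$$

Take $F=H_\rho/\tau$. In the Yes case, Lemma 2 gives a vertex of $\mathcal U$ at which $F>1$. In the No case, Lemma 2 and (9) give $F\le\tau_0/\tau<1$ on $\vartheta\mathcal U$.

Both gaps are positive constants. We can thus decrease $\rho$ slightly and round the data to rational numbers, while keeping a constant margin $\epsilon$. $\square$

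### B.3 Proof of Theorem 3

Let $\bar\rho=(\log L)/20$. Let $n$ be the least power of two with $t=n-1\ge4\bar\rho^2$, and let $\rho=\log(3n)$.

Take $E=\lceil L^{10/9}\rceil$ clauses of equal weight, with all variables and signs chosen independently and uniformly. Put $F=H_\rho/2$. It has $k=nE=L^{10/9+o(1)}$ terms, and $\bar\rho/\rho=\Theta(\log k/\log\log k)$.

*Feasibility on the enlarged box.* Fix $u\in\{\pm1\}^L$. The vectors $x_e(u)$ are independent and uniform. By Lemma 2, the values $h_{\bar\rho}(x_e(u))$ lie in $[0,L^{1/20}]$ and have mean at most $e^{1/8}<7/6$. Hoeffding's inequality gives

$$
\Pr\big(H_{\bar\rho}(u)>3/2\big)\le\exp\left(-\tfrac29L^{10/9-1/10}\right)=o(2^{-L}).
$$

By (9) and a union bound, (a) holds with probability $1-o(1)$.

*Expansion.* The number of *repeats* in a list of variables is its length minus its number of distinct variables. Let $s_0=L^{1/3}$. We claim that, with probability $1-o(1)$, every set of $s\le s_0$ clauses has at most $4s/3$ repeats in total.

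For a fixed set, put $j=\lfloor4s/3\rfloor+1$. The probability of at least $j$ repeats is at most

$$
\binom{ts}{j}\left(\frac{ts}L\right)^j\le\left(\frac{et^2s}L\right)^{4s/3}.
$$

There are at most $(eE/s)^s$ such sets. The total failure probability is therefore at most

$$
\sum_{1\le s\le s_0}\left(e^{7/3}t^{8/3}Es^{1/3}L^{-4/3}\right)^s\le\sum_{s\ge1}\left(L^{-1/9+o(1)}\right)^s=o(1).
$$

We now fix clauses with this property for which (a) also holds.

*A positive linear functional.* We follow [Gri01, Sch08, Tul09]. Let $\mathcal C^\perp$ be the collection of sets $\gamma$ of coordinates with $\sum_{\alpha\in\gamma}\alpha=0$. Every nonempty member has at least three elements. On $\{\pm1\}^t$, the indicator function of $\mathcal C$ is the average of $x^\gamma=\prod_{\alpha\in\gamma}x_\alpha$ over $\gamma\in\mathcal C^\perp$.

A *combination* assigns some $\gamma_e\in\mathcal C^\perp$ to each clause. Its *size* is the number of nonempty $\gamma_e$. On $\{\pm1\}^L$ we have

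$$
\prod_ex_e(u)^{\gamma_e}=\pm\chi_S(u),\qquad \chi_S(u)=\prod_{j\in S}u_j,
$$

which defines its *sign* and its *support* $S$. Combinations add by symmetric difference, and their signs multiply.

A combination of size $s\le s_0$ involves at least $3s$ occurrences of variables. Each repeat cancels at most two of them, so

$$
|S|\ge3s-8s/3=s/3.\tag{10}
$$

Let $W=s_0/6$. Call $S$ *marked* if $|S|\le W$ and $S$ is the support of a combination of size at most $s_0/2$. Two facts follow from (10).

- That combination is unique. The sum of two such combinations has size at most $s_0$ and empty support, hence size zero.
- If $S$ and $T$ are marked and $|S\triangle T|\le W$, then $S\triangle T$ is marked. The sum of their combinations has size at most $s_0$, hence at most $3W=s_0/2$.

Define a linear functional $\Lambda$ on functions on $\{\pm1\}^L$ as follows. If $S$ is marked, $\Lambda(\chi_S)$ is the sign of its combination. Otherwise $\Lambda(\chi_S)=0$. In particular, $\Lambda(1)=1$.

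On sets of size at most $W/2$, the relation "$S\triangle T$ is marked" is an equivalence relation. In each class choose a representative $S_0$, and put $\xi_S=\Lambda(\chi_{S\triangle S_0})$. Then $\Lambda(\chi_S\chi_T)$ equals $\xi_S\xi_T$ within a class, and zero across classes. For $p=\sum_Sp_S\chi_S$ of degree at most $W/2$, it follows that

$$
\Lambda(p^2)=\sum_{\text{classes}}\Big(\sum_{S\in\text{class}}\xi_Sp_S\Big)^2\ge0.\tag{11}
$$

For large $L$ we have $k^{1/4}+t\le W/2$. Then $\Lambda(x_e^\gamma)=1$ for every clause $e$ and every $\gamma\in\mathcal C^\perp$, so $\Lambda(\mathbf 1[x_e\in\mathcal C])=1$.

By Lemma 2, $h_\rho(x_e)-3\cdot\mathbf 1[x_e\in\mathcal C]$ is nonnegative. It depends on at most $t$ variables, so on the cube it is the square of a polynomial of degree at most $t$. By (11), $\Lambda(h_\rho(x_e))\ge3$. Hence

$$
\Lambda(F)\ge3/2.\tag{12}
$$

*No low-degree proof.* Suppose there is a degree-$d$ proof with $d\le k^{1/4}$, and fix $i$. The function $z_i$ depends on at most $t$ variables. For each assignment $\omega$ to them, let $I_\omega$ be its indicator polynomial. Choose $j(\omega)$ so that

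$$
\beta_\omega=p_{i,j(\omega)}(z_i(\omega))-e^{z_i(\omega)}\ge0.
$$

On the cube,

$$
v_i-e^{z_i}=\sum_\omega I_\omega^2\big(v_i-p_{i,j(\omega)}(z_i)\big)+\sum_\omega\beta_\omega I_\omega^2.
$$

Thus $1-F=(1-\sum_iv_i)+\sum_i(v_i-e^{z_i})$ has a degree-$(d+t)$ certificate. By (11), $\Lambda(F)\le1$, which contradicts (12). $\square$

## C Proofs for ellipsoidal uncertainty

Norms in this appendix are Euclidean. We fix $u^\star$ with $\|u^\star\|\le1$ and $F(u^\star)>1$.

### C.1 Proof of Theorem 4(a)

We find a violation in $(1+2\delta)\mathcal U$; replacing $\delta$ by $\delta/2$ gives the stated result. Let $R=\log V$, so that $\|a_i\|\le R$, and let $\eta=\delta^2/(9(1+R))$.

*The algorithm.* A *move* replaces $v$ by $v\pm\eta d/\|d\|$, where $d$ is a nonzero vector among $a_1,\dots,a_k$, $\nabla F(v)$, and $v$. We enumerate all points $v$ reachable from $0$ in at most $\eta^{-2}$ moves. For each, define

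$$
\mathcal E=\left\{x\ \middle|\ \|v\|^2+\|x\|^2+(v^Tx)^2/\eta\le1+8\eta\right\},\qquad H=\nabla^2F(v).
$$

If $\mathcal E$ is nonempty, we find $x\in\mathcal E$ maximizing $x^THx$, which is an eigenvalue problem. We then evaluate $F$ at the three points

$$
v+\delta\frac{\nabla F(v)}{\|\nabla F(v)\|},\qquad v\pm(1+\delta)x.\tag{13}
$$

The first is taken to be $v$ if the gradient vanishes. There are at most $2k+4$ moves from any point, which gives the stated running time.

For $x\in\mathcal E$, the bound $2|v^Tx|\le(v^Tx)^2/\eta+\eta$ gives $\|v\pm x\|^2\le1+9\eta\le(1+\delta/2)^2$. Hence also $\|v\|\le1+\delta/2$. Moreover,

$$
v\pm(1+\delta)x=(1+\delta/2)(v\pm x)-(\delta/2)(v\mp x).
$$

So all three points in (13) have norm at most $1+2\delta$.

*Correctness.* If some allowed direction satisfies $|d^T(u^\star-v)|>\eta\|d\|$, then one move decreases $\|u^\star-v\|^2$ by more than $\eta^2$. Thus some enumerated $v$ has a residual $r=u^\star-v$ with $\|r\|\le1$ and

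$$
|a_i^Tr|\le\eta R\ \text{ for all }i,\qquad |\nabla F(v)^Tr|\le\eta\|\nabla F(v)\|,\qquad |v^Tr|\le\eta\|v\|\le2\eta.
$$

For this $v$ we have $\|v\|^2+\|r\|^2\le1+4\eta$, and so $r\in\mathcal E$.

Suppose the first point in (13) is not a violation. By convexity, $D=1-F(v)\ge\delta\|\nabla F(v)\|$. Expanding each exponential to second order gives

$$
1<F(u^\star)\le F(v)+(\eta/\delta)D+\tfrac12e^{\eta R}\,r^THr.
$$

Therefore

$$
\tfrac12x^THx\ge\tfrac12r^THr>(1-\eta/\delta)e^{-\eta R}D\ge(1-\delta/9)^2D.
$$

Since $\cosh\xi\ge1+\xi^2/2$, the average of $F$ at the other two points in (13) is at least

$$
F(v)+\tfrac12(1+\delta)^2x^THx>F(v)+D=1.
$$

So one of these two points is a violation. $\square$

### C.2 Proof of Theorem 4(b)

Let $\vartheta$ be the least number with $\vartheta\ge48$ and $\vartheta^4\log\vartheta\ge\log(12k)$. It has the stated order. Put

$$
R=\max\{1,\ 2\log(12k)/\vartheta\},
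$$

so that $R\le\vartheta^4$. To *test* a nonzero vector $d$ means to evaluate $F$ at $\pm\vartheta d/\|d\|$.

If $F(0)>1$, we return $0$. If $F(0)=1$, testing any nonzero $a_i$ succeeds. Otherwise define

$$
\omega_i=\frac{e^{b_i}}{1-F(0)},\qquad g=\sum_i\omega_ia_i,\qquad \omega(S)=\sum_{i\in S}\omega_i.
$$

As in (6), testing a unit vector $d$ succeeds if

$$
\vartheta|g^Td|>1\qquad\text{or}\qquad\sum_i\omega_i\big(\cosh(\vartheta a_i^Td)-1\big)>1.\tag{14}
$$

*The algorithm.* We first test $g$, each $a_i$, and a top eigenvector of $\sum_i\omega_ia_ia_i^T$. We then repeat the following trial.

1. Choose $j\in\{1,\dots,k\}$ and $t\in\{1,\dots,\lceil R^2\rceil\}$ uniformly.
2. If $N_j=\{i\mid a_i^Ta_j\ge1/2\}$ is nonempty, draw $t$ indices independently from it, with probabilities proportional to $\omega_i$.
3. Test the average $v$ of the corresponding vectors $a_i$.

It suffices to show that, if the initial tests fail, one trial succeeds with probability at least $(2k)^{-O(1)}$. Failure of the initial tests gives

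$$
\|g\|\le\frac1\vartheta,\qquad \sum_i\omega_ia_ia_i^T\preceq\frac2{\vartheta^2}I,\qquad \omega_i\big(\cosh(\vartheta\|a_i\|)-1\big)\le1.\tag{15}
$$

*Terms responsible for the violation.* Put $x_i=a_i^Tu^\star$ and $r=\log\vartheta$. The inequality $F(u^\star)>1$ reads

$$
g^Tu^\star+\sum_i\omega_i\phi(x_i)>1.
$$

By (15), the linear term is at most $1/\vartheta$. The terms with $x_i\le r$ contribute at most $2\psi(r)/\vartheta^2\le2/\vartheta$. By (8) and (15), the terms with $\|a_i\|>R$ contribute at most $3ke^{-(\vartheta-1)R}\le1/4$. Hence

$$
\sum_{i\in B}\omega_ie^{x_i}>\frac12,\qquad B=\{i\mid x_i>r,\ \|a_i\|\le R\}.
$$

Let $S_M=\{i\in B\mid x_i\ge M\}$. Some $M\ge r$ satisfies $\omega(S_M)\ge e^{-2M}$, since otherwise

$$
\sum_{i\in B}\omega_ie^{x_i}=e^r\omega(S_r)+\int_r^\infty e^M\omega(S_M)\,dM\le2e^{-r}<\frac12.
$$

Fix such an $M$. Then $1<M\le R\le e^{4M}$.

*Choice of $j$.* Draw $i$ and $j$ independently from $S_M$, with probabilities proportional to $\omega$. Then $\mathbf E\,a_i^Ta_j=\|\mathbf E\,a_i\|^2\ge M^2>1$. Fix $j\in S_M$ with $\mathbf E_i\,a_i^Ta_j\ge1$.

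Since $a_i^Ta_j\le R^2$ on $S_M$, the set $S=S_M\cap N_j$ satisfies

$$
\omega(S)\ge\frac{\omega(S_M)}{2R^2}\ge e^{-11M}.
$$

By (15),

$$
\omega(N_j)\le4\sum_i\omega_i(a_i^Ta_j)^2\le8R^2/\vartheta^2\le e^{8M}.
$$

So each draw in step 2 lands in $S$ with probability at least $e^{-19M}$.

*Choice of $t$.* Take $t=\lceil(48R/(\vartheta M))^2\rceil\le\lceil R^2\rceil$, and condition on all $t$ draws landing in $S$. Let $\bar a$ be the $\omega$-weighted mean of the $a_i$ over $S$. Then $\|\bar a\|\ge\bar a^Tu^\star\ge M$, and

$$
\mathbf E\,\bar a^Tv=\|\bar a\|^2,\qquad \mathbf E\,\|v\|^2\le\|\bar a\|^2+R^2/t\le2(\vartheta/48)^2\|\bar a\|^2.
$$

The variable $Z=\bar a^Tv-(12M/\vartheta)\|v\|$ therefore has mean at least $\|\bar a\|^2/2$. Since $Z\le R\|\bar a\|$, it is positive with probability at least $1/(2R)$.

When $Z>0$, Jensen's inequality and (8) give

$$
\sum_{i\in S}\omega_i\left(\cosh\frac{\vartheta a_i^Tv}{\|v\|}-1\right)\ge\omega(S)\big(\cosh(12M)-1\big)\ge\frac{e^M}3>1.
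$$

The test then succeeds, by (14).

*Success probability.* We have shown that one trial succeeds with probability at least

$$
\frac{e^{-19Mt}}{2Rk\lceil R^2\rceil}.
$$

Since $R\ge M>1$, we have $R=2\log(12k)/\vartheta$. Using $M\ge\log\vartheta$ and the definition of $\vartheta$,

$$
Mt\le R+\frac{48^2R^2}{\vartheta^2\log\vartheta}=R+\frac{4\cdot48^2\log^2(12k)}{\vartheta^4\log\vartheta}=O(\log(12k)).
$$

Polynomially many trials therefore succeed with probability at least $1/2$. $\square$
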